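# Fritz John Conditions over Arbitrary Sets: Folded Tents and the Weakest Possible Hypothesis

Claude

*Autonomous unpublished manuscript*

We study the Fritz John conditions for minimization over an arbitrary subset of $E_n$, represented by a convex cone, subject to a cone inequality and $k$ equations. The data are differentiable at the solution and the equations are continuous near it. We prove the conditions when the cone is a *folded tent*. This means that the set is approximated by $k$-dimensional surfaces which may leave it where they fold back; if they do leave it, the equations must be strictly differentiable. Convex cones of interior directions, Boltyanskii tents, and Clarke tangent cones of closed sets are folded tents. So are the cones of tangents of some totally disconnected sets, for which those three give no information. For strictly differentiable equations with a given Jacobian, the hypothesis is the weakest possible when $k=1$ or $k=n-1$. For every $k$ we give a covering condition which is necessary and sufficient for the Fritz John conditions to hold in all problems with a given Jacobian, any prescribed subset of the equations being strictly differentiable.

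## 1. Introduction

A multiplier rule for a problem with a set constraint replaces the set by a cone, and the rule becomes stronger as the cone grows. This paper determines which convex cones may be used.

Let P be the problem of minimizing $f(x)$ subject to $x\in X$, $g(x)\in\operatorname{Cl}C$, and $h(x)=0$. Here $X\subset E_n$ is arbitrary, $C$ is a nonempty open convex cone in $E_m$, and $h=(h_1,\dots,h_k)$. We say that the *Fritz John conditions hold at $\bar x$ with the cone $K$* if there is a nonzero $(u_0,u,v)\in E_1\times E_m\times E_k$ such that

$$\text{(i)}\quad -[\nabla f(\bar x)u_0+\nabla g(\bar x)u+\nabla h(\bar x)v]\in K^*;$$

$$\text{(ii)}\quad u_0\ge 0,\ u\in C^*;$$

$$\text{(iii)}\quad u^{\mathsf T}g(\bar x)=0,$$

where the star denotes the polar cone. Bazaraa and Goode [1], extending Mangasarian and Fromovitz [2], proved these conditions with $K$ the cone of interior directions. They assumed this cone convex, $f$ and $g$ differentiable at the solution $\bar x$, and $h$ differentiable near $\bar x$. They also showed by an example that the larger cone of tangents cannot always be used.

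Later work follows two lines. The first rests on Brouwer's theorem and needs only that $h$ be continuous near $\bar x$ and differentiable at $\bar x$; see Halkin [3] and Blot [4]. Its cones come from continuous maps into $X$, like the tents of Boltyanskii [5] and the QDQ approximating cones of Palladino and Rampazzo [6]. The second line treats closed sets through the Clarke tangent cone or the limiting normal cone, and yields rules in terms of $\nabla h(\bar x)$ when $h$ is strictly differentiable; see Clarke [7], Mordukhovich [8], and Rockafellar and Wets [9]. Bressan [10] showed that the two kinds of cone cannot be freely combined. Sussmann [11, 12] discusses this division.

In Section 2 we introduce folded tents and state the multiplier rule for them. They include Boltyanskii tents, QDQ cones, and Clarke cones, and the rule gives information in problems where these cones and the limiting normal cone give none. Sections 3 and 4 contain the proofs.

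In Section 5 we find the weakest possible hypothesis on $X$ and $K$. As with the constraint qualification of Gould and Tolle [13], the characterization concerns a whole class of problems. It differs in this from that of Flores-Bazán and Mastroeni [14], which concerns a single problem with inequality constraints.

Three ideas come from other subjects. The one-dimensional case of a fold is related to the intermediate value theorem for functions that jump in only one direction, used by Milgrom and Roberts [15]. That overlapping pieces of a disconnected set can meet every nearly flat manifold is familiar from the blenders of Bonatti and Díaz [16]. The covering condition of Section 5 is modeled on the covering theorems of dimension theory, in the form of the Hex theorem of Gale [17].

## 2. The Main Result

We place $\bar x\in X$ at the origin of the Euclidean space $E_n$. The Euclidean norm is $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and ri denotes relative interior. Cones need not be closed or contain $0$, and $K^*=\{y:y^{\mathsf T}z\le0\text{ for all }z\in K\}$. The letter $K$ always denotes a nonempty convex cone.

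The cone of interior directions $D(X,\bar x)$ consists of those $\xi$ such that $tz\in X$ for all small $t>0$ and all $z$ near $\xi$. The cone of tangents $T(X,\bar x)$ consists of the limits of $x_j/t_j$ with $x_j\in X$ and $t_j\downarrow0$. For closed $X$, the limiting normal cone [9, Chap. 6] is denoted by $N(X,\bar x)$.

The following assumptions are part of the definition of P. The functions $f,g,h$ are defined near $\bar x$ and differentiable at $\bar x$, the function $h$ is continuous near $\bar x$, and $k\ge1$. Solutions are understood locally. We write $A=\nabla h(\bar x)^{\mathsf T}$ for the $k\times n$ Jacobian. We call $h$ *strictly differentiable* at $\bar x$ if the Lipschitz constant of $x\mapsto h(x)-Ax$ on $|x|\le r$ tends to $0$ with $r$. Continuously differentiable functions have this property.

A *sector* about $\xi\ne0$ is an open convex set
$$\Gamma=\{tz:0<t<\eta,\ |z-\xi|<\eta\},\qquad 0<\eta<|\xi|.$$
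A *modulus* is a continuous nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(r)\to0$ as $r\to0$. A *cube* is a set $Q=c+[-r,r]^k\subset E_k$ with $r>0$, and $\deg(\Phi,Q)$ is the Brouwer degree at $0$ of a map $\Phi:Q\to E_k$.

**DEFINITION.** Let $A$ be a $k\times n$ matrix, $\Gamma$ a sector, $\omega$ a modulus, and $U$ an open set. A Lipschitz map $\psi:Q\to\Gamma$ *folds* at $s$ if it is differentiable there and
$$\det(A\psi'(s))<0,\qquad |A\psi'(s)\nu|\ge\omega(|\psi(s)|)\,|\psi'(s)\nu|\quad\text{for all }\nu\in E_k.\tag{1}$$
It is *admissible* if, for some compact $F\subset U$, it folds at almost every $s$ with $\psi(s)\notin F$. An admissible map is a *sheet* for $(A,\Gamma,\omega,U)$ if
$$|A\psi|\ge\omega(|\psi|)\,|\psi|\ \text{ on }\partial Q,\qquad \deg(A\psi,Q)>0.\tag{2}$$
A sheet is *plain* if $\psi(Q)\subset U$.

For $k=1$, a sheet is a path from the negative to the positive side of the hyperplane $Ax=0$. It may travel outside $U$, provided that it then moves backward and not too nearly parallel to the hyperplane. A sheet remains a sheet if $\Gamma$ is enlarged or $\omega$ is decreased.

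**DEFINITION.** A *test direction* for $(K,A)$ is a nonzero $\xi\in\operatorname{ri}K$ with $A\xi=0$, provided that $AK=E_k$. If $AK\neq E_k$, there are no test directions. The cone $K$ is a *folded tent* of $X$ for $A$ if a sheet for $(A,\Gamma,\omega,U)$ exists whenever $\Gamma$ is a sector about a test direction, $\omega$ is a modulus, and $U$ is an open set containing $X\cap\Gamma$. It is a *plain tent* if the sheet can always be taken plain.

The next proposition relates these notions to the familiar cones.

**PROPOSITION.** (a) *Suppose that for each $\xi\in\operatorname{ri}K$ there are a neighborhood $M$ of $\xi$ in $K$, numbers $t_j\downarrow0$, and continuous maps $\phi_j:M\to E_n$ converging uniformly to the identity, with $t_j\phi_j(M)\subset X$. Then $K$ is a plain tent for every $A$.*

(b) *Suppose that $X$ is closed, $K\subset T(X,\bar x)$, and $A^{\mathsf T}v\in N(X,\bar x)$ only for $v=0$. Then $K$ is a folded tent for $A$. Moreover, the Clarke tangent cone of a closed set is a folded tent for every $A$.*

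(c) *Suppose that $\gamma((0,\tau])$ meets $X$ whenever $\tau>0$, $\gamma:[0,\tau]\to E_n$ is continuous, $\gamma(0)=0$, and $\gamma$ is strictly differentiable at $0$ with nonzero derivative in $\operatorname{ri}K$. Then $K$ is a folded tent for every $A$.*

*Proof of* (a). Let $\xi$ be a test direction and let $\Gamma,\omega,U$ be given. Since $AK=E_k$, there is a linear map $B:E_k\to\operatorname{span}K$ with $AB$ the identity. Take $Q=[-r,r]^k$ so small that $\xi+Bs\in M$ and $|Bs|<\eta/2$ on $Q$. Put $\psi_j(s)=t_j\phi_j(\xi+Bs)$. Then $A\psi_j/t_j$ converges uniformly to the identity. Hence, for large $j$, we have $\psi_j(Q)\subset X\cap\Gamma$, and (2) holds with strict inequality and degree one. A sufficiently close polynomial approximation of $\psi_j$ is a plain sheet. ∎

Parts (b) and (c) are proved in Section 4, and the following theorem in Section 3.

**THEOREM 1.** *Let $\bar x$ solve* P *and let $A=\nabla h(\bar x)^{\mathsf T}$. Suppose either that $K$ is a plain tent of $X$ for $A$, or that $K$ is a folded tent of $X$ for $A$ and $h$ is strictly differentiable at $\bar x$. Then the Fritz John conditions* (i)–(iii) *hold with $K$.*

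We add several remarks on the scope of the theorem.

1. Part (a) of the proposition applies, with $\phi_j$ the identity, to every nonempty convex subcone of $D(X,\bar x)$. Thus Theorem 1 contains Theorem 1 of [1], which is trivial when $D(X,\bar x)$ is empty. Part (a) also covers the cones of [5, 6]: compose the defining maps with an affine right inverse of their linear part, and rescale. The multiplier rules that follow from (a) and (b) are known. The proposition shows that they are cases of one hypothesis, and Remarks 3 and 5 show that this hypothesis goes further.

2. In applications one can usually avoid $\omega$ and $U$. It is enough to find, for each sector about a test direction, a constant $\epsilon>0$ and Lipschitz maps into the sector, with images shrinking to $0$, such that the following holds with $\epsilon$ in place of $\omega$. Each map satisfies (2), and satisfies (1) at almost every point sent outside some compact subset of $X\cap\Gamma$.

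3. Let $\alpha,\beta\ge2$ be integers, and let $X\subset E_3$ be the union of
$$X_1=\{x_1\ge0,\ x_2\le x_1^\alpha,\ x_3=0\},\qquad X_2=\{x_1\ge0,\ x_2\ge0,\ x_3=x_1^\beta\}.$$
Take $A=(0,1,0)$ and $K=T(X,0)=\{x_1\ge0,\ x_3=0\}$. The test directions are the positive multiples of $(1,0,0)$. Suppose $\alpha\le\beta$. For small $\delta>0$, and then small $t>0$, the polygonal path through
$$(t,-\delta t,0),\quad(t,t^\alpha,0),\quad(t,0,t^\beta),\quad(t,\delta t,t^\beta)$$
is a sheet, because its outer edges lie in $X$ and its middle edge folds. So $K$ is a folded tent.

   If $0$ solves a problem with no inequality constraint and a strictly differentiable $h$ with Jacobian $A$, Theorem 1 therefore gives $u_0>0$ and $\partial f(0)/\partial x_1\ge0$. The limiting and Clarke rules give nothing here. Indeed, $(0,1,0)$ is a limit of normals to $X$ at the points $(t,t^\alpha,0)$, so those rules hold with $u_0=0$ for every $f$.

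4. Strict differentiability cannot be dropped when folds are present. In the same example let
$$h(x)=x_2-2x_1^\alpha+3x_1^\alpha\sin^2\!\big(\pi x_3/(2x_1^\beta)\big),$$
with $h=x_2$ when $x_1=0$. This function is differentiable everywhere and has Jacobian $A$ at $0$. Where $x_1>0$, it is negative on $X_1$ and positive on $X_2$. Thus $0$ minimizes $f=-x_1$, and the conditions fail with $K$. In particular, no rule valid for all differentiable $h$ with Jacobian $A$ can give the conclusion of Remark 3. If $\alpha>\beta$, the polynomial $x_2-2x_1^\alpha+3x_1^{\alpha-\beta}x_3$ has the same signs, so the restriction $\alpha\le\beta$ is also needed.

5. Let $\Lambda\subset[0,1]$ be compact and nowhere dense, with $0\in\Lambda$ and $\operatorname{meas}([0,t]\setminus\Lambda)=o(t)$. Let $X=\Lambda^n$, and let $K$ be the nonnegative orthant, which is $T(X,0)$. Each coordinate of an arc $\gamma$ as in (c) is increasing and bi-Lipschitz near $0$. Hence the set of $s\in[0,t]$ with $\gamma(s)\notin X$ has measure $o(t)$, and (c) applies. The Fritz John conditions therefore hold with the whole cone of tangents, for any number of strictly differentiable equations.

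   Yet $X$ is totally disconnected, so $D(X,0)$ is empty and only the cone $\{0\}$ satisfies (a). Also, endpoints of gaps of $\Lambda$ supply normals of either sign in each coordinate. Thus $N(X,0)=E_n$, and the Clarke tangent cone is $\{0\}$.

## 3. Proof of Theorem 1

Two lemmas are needed. The first is the separation argument of [1], arranged to produce a direction in the relative interior of $K$.

**LEMMA 1.** *Suppose that $\bar x$ solves* P *and that the Fritz John conditions fail with $K$. Then there is a test direction $\xi$ such that $h$ has no zero in $X\cap\Gamma$, for all sufficiently small sectors $\Gamma$ about $\xi$.*

*Proof.* If $AK\ne E_k$, some $v\ne0$ satisfies $v^{\mathsf T}Az\ge0$ on $K$, and $(0,0,v)$ satisfies (i)–(iii). Hence $AK=E_k$.

Put $b=g(0)$ and $C_b=\{c-\lambda b:c\in C,\ \lambda\ge0\}$, an open convex cone. Suppose that the convex cones
$$\{(\nabla f(0)^{\mathsf T}z,\ \nabla g(0)^{\mathsf T}z,\ Az):z\in K\}\quad\text{and}\quad(-\infty,0)\times C_b\times\{0\}$$
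are disjoint. Then some nonzero $(u_0,u,v)$ is nonnegative on the first and nonpositive on the second. This gives (i), $u_0\ge0$, and $u\in C_b^*$. Since $C\subset C_b$ and $\pm b\in\operatorname{Cl}C_b$, we obtain (ii) and (iii), contrary to the hypothesis.

So some $\xi\in K$ satisfies
$$\nabla f(0)^{\mathsf T}\xi<0,\qquad\nabla g(0)^{\mathsf T}\xi\in C_b,\qquad A\xi=0.$$
Since $A(\operatorname{ri}K)=\operatorname{ri}(AK)=E_k$, the kernel of $A$ contains a point of $\operatorname{ri}K$. Moving $\xi$ slightly toward this point, we may assume $\xi\in\operatorname{ri}K$. Then $\xi$ is a test direction.

Write $\nabla g(0)^{\mathsf T}\xi=c-\lambda b$ with $c\in C$ and $\lambda\geq0$. As $t\downarrow0$ and $z\to\xi$, we eventually have $f(tz)<f(0)$ and
$$g(tz)=(1-\lambda t)b+t(c+o(1))\in\operatorname{Cl}C+C\subset C.$$
By optimality, such a point $tz$ cannot be a zero of $h$ in $X$. ∎

We use the following standard formula [18]. If $\Phi:Q\to E_k$ is Lipschitz and has no zero on $\partial Q$, then
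$$\deg(\Phi,Q)=\int_Q\beta(\Phi(s))\det\Phi'(s)\,ds$$
for every continuous $\beta\ge0$ of integral one supported sufficiently near $0$. Consequently,
$$\det\Phi'\le0\ \text{ a.e. near }\Phi^{-1}(0)\quad\text{implies}\quad\deg(\Phi,Q)\le0.\tag{3}$$

The second lemma replaces the implicit function theorem. Zeros on the folds of a sheet count negatively while the total count is positive, so some zero lies off the folds.

**LEMMA 2.** *Let $h$ be continuous near $0$ and differentiable at $0$ with Jacobian $A$, and let $h(0)=0$. There are $r_0>0$ and a modulus $\omega$ with the following property. If the sector $\Gamma$ lies in the ball $|x|<r_0$ and $U=\{x\in\Gamma:h(x)\ne0\}$, then there is no plain sheet for $(A,\Gamma,\omega,U)$. If $h$ is strictly differentiable at $0$, they can be chosen so that there is no sheet at all.*

*Proof.* Put $\rho(x)=h(x)-Ax$. Choose $r_0$ and $\omega$ so that $h$ is continuous on $|x|<r_0$ and $|\rho(x)|<\omega(|x|)|x|$ for $0<|x|<r_0$. In the strict case, arrange also that for $0<r\le r_0$ the Lipschitz constant of $\rho$ on $|x|\le2r$ is less than $\omega(r)$.

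Let $\psi$ be a sheet and put $\Phi=h\circ\psi$. By (2), $|\Phi-A\psi|<|A\psi|$ on $\partial Q$. Hence
$$\deg(\Phi,Q)=\deg(A\psi,Q)>0.$$
Thus $\Phi$ has a zero, and $\psi$ is not plain.

In the strict case $\Phi$ is Lipschitz. Let $F\subset U$ be the compact set belonging to $\psi$. The set $W=\{s:\psi(s)\notin F\}$ is open in $Q$ and contains $\Phi^{-1}(0)$. At almost every $s\in W$, the map $\psi$ folds and $\rho\circ\psi$ is differentiable. At such a point $\psi'(s)$ is injective, and for $\nu\ne0$,
$$|(\rho\circ\psi)'(s)\nu|<\omega(|\psi(s)|)\,|\psi'(s)\nu|\le|A\psi'(s)\nu|.$$
So $A\psi'(s)+\lambda(\rho\circ\psi)'(s)$ is nonsingular for $0\le\lambda\le1$, and therefore $\det\Phi'(s)<0$. By (3), $\deg(\Phi,Q)\le0$, a contradiction. ∎

*Proof of Theorem 1.* Suppose that the conditions fail. Take $\xi$ from Lemma 1, and take $r_0$ and $\omega$ from Lemma 2. For a small sector $\Gamma$ about $\xi$, the open set $U=\{x\in\Gamma:h(x)\ne0\}$ contains $X\cap\Gamma$. The hypothesis on $K$ now provides a sheet of the kind that Lemma 2 excludes. ∎

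## 4. Construction of Folds

Let $A$ have rank $k$, and let $\xi\ne0$ satisfy $A\xi=0$. After a linear substitution $x=Sx'$ we may write points as $(p,y)\in E_{n-k}\times E_k$, with
$$A(p,y)=y,\qquad\xi=(e,0),$$
where $e$ is the first unit vector. We call these *adapted coordinates*.

Every sector about $\xi$ in one coordinate system contains a sector about $\xi$ in the other. Also, a sheet for the modulus $\|S\|\,\omega(\|S\|r)$ in the new coordinates is a sheet for $\omega$ in the old ones. Hence, if no sheet exists for given data, then none exists in adapted coordinates for a smaller sector, a suitable modulus, and the same $U$.

Fix $\Gamma,\omega,U$ in adapted coordinates. A *vertical cube* is a set $\{p\}\times Q\subset\Gamma$. It is *spanned* if there is an admissible $\psi:Q\to\Gamma$ with $\psi(s)=(p,s)$ on $\partial Q$. Let $Z$ be the set of points of $\Gamma$ every neighborhood of which contains a vertical cube that is not spanned. The next lemma shows that $Z$ propagates in almost horizontal directions.

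**LEMMA 3.** (a) *$Z$ is closed in $\Gamma$ and disjoint from $U$.*

(b) *Let $G\subset\Gamma$ be open and convex, with $\omega(|x|)\le\epsilon\le\frac12$ on $G$. If $(p,y)\in Z\cap G$ and the set*
$$V=\{(p',y'):|y'-y|_\infty\le8\epsilon|p'-p|\},$$
*with $p'$ fixed, lies in $G$, then $V$ meets $Z$.*

(c) *If there is no sheet for $(A,\Gamma,\omega,U)$, then for every small $t>0$ the set $Z$ contains a point $(te,y)$ with $|y|_\infty\le2t\,\omega(2t)$.*

*Proof.* Closedness is immediate. A vertical cube in $U$ is spanned by $s\mapsto(p,s)$, which proves (a).

Next, every vertical cube disjoint from $Z$ is spanned. Indeed, by compactness it can be divided into finitely many spanned cubes. Their spanning maps agree on common faces and together form an admissible map.

For small $t$, the cube $\{te\}\times[-2t\omega(2t),2t\omega(2t)]^k$ lies in $\Gamma$ and in the ball $|x|<2t$. A map spanning it satisfies (2) with degree one. If there is no sheet, the cube must therefore meet $Z$. This proves (c).

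For (b) we may assume $p'\ne p$. Put $R=8\epsilon|p'-p|$, and suppose that $V$ misses $Z$. Let $\{q\}\times Q$, with $Q=c+[-r,r]^k$, be a vertical cube in a sufficiently small neighborhood of $(p,y)$. Then this cube lies in $G$, and
$$r\le R/2,\qquad|p'-q|\le2|p'-p|,\qquad\{p'\}\times(c+[-R,R]^k)\subset G\setminus Z.$$
Let $\chi$ span the last cube. For $|b|_\infty=1$ define
$$\psi(c+\lambda rb)=\begin{cases}\chi(c+2\lambda Rb),&0\le\lambda\le\frac12,\\[2pt](2\lambda-1)(q,\,c+rb)+(2-2\lambda)(p',\,c+Rb),&\frac12\le\lambda\le1.\end{cases}$$
This map is Lipschitz and equals $(q,s)$ on $\partial Q$. On the inner cube it is admissible, being $\chi$ composed with a positive dilation.

On the shell $\frac12\le\lambda\le1$ its values lie in $G$, by convexity. There $\psi=(\psi_1,\psi_2)$ satisfies
$$\psi_2=c+\mu(\lambda)b,\qquad\psi_1=q+\frac{|\psi_2-c|_\infty-r}{R-r}\,(p'-q),$$
where $\mu(\lambda)=(2\lambda-1)r+(2-2\lambda)R$. Since $\mu>0$ and $\mu'<0$, almost everywhere on the shell we have
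$$\det\psi_2'=\frac{\mu'}{r}\Big(\frac{\mu}{\lambda r}\Big)^{k-1}<0,\qquad|\psi_1'\nu|\le\frac{|p'-q|}{R-r}\,|\psi_2'\nu|\le\frac{|\psi_2'\nu|}{2\epsilon}.$$
Hence $\epsilon|\psi'\nu|\le(\frac12+\epsilon)|\psi_2'\nu|\le|A\psi'\nu|$, and $\psi$ folds almost everywhere on the shell. Thus every vertical cube near $(p,y)$ is spanned, contrary to $(p,y)\in Z$. ∎

Repeating this step along the direction $\xi$ produces an arc.

**LEMMA 4.** *Suppose that there is no sheet for $(A,\Gamma,\omega,U)$. Then there are $\tau>0$ and a Lipschitz map $\phi:[0,\tau]\to E_k$ such that $\phi(0)=0$, the Lipschitz constant of $\phi$ on $[0,t]$ tends to $0$ with $t$, and $(te,\phi(t))\in\Gamma\setminus U$ for $0<t\le\tau$.*

*Proof.* Put $G_t=\{x\in\Gamma:|x|<2t\}$. Choose $\tau$ so small that $\omega(2\tau)\le\frac12$ and that, for $0<t\le\tau$, Lemma 3(c) applies and every $(te,y)$ with $|y|_\infty\le8t\omega(2t)$ lies in $G_t$.

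Fix an integer $J\geq1$, and put $t_l=l\tau/J$ and $y_0=0$. We choose $y_1,\dots,y_J$ so that
$$(t_le,y_l)\in Z,\qquad|y_l-y_{l-1}|_\infty\le8\omega(2t_l)\tau/J.$$
Lemma 3(c) gives $y_1$. Lemma 3(b), with $G=G_{t_l}$ and $\epsilon=\omega(2t_l)$, gives each later $y_l$. It applies because the preceding inequalities imply $|y_{l-1}|_\infty\le8t_{l-1}\omega(2t_{l-1})$, so that both the starting point and $V$ lie in $G_{t_l}$.

As $J\to\infty$, a subsequence of the piecewise linear interpolants converges uniformly to a map $\phi$ with $\phi(0)=0$. Its Lipschitz constant on $[0,t]$, for the maximum norm, is at most $8\omega(2t)$. For $t>0$ the point $(te,\phi(t))$ therefore lies in $\Gamma$. It is a limit of points of $Z$, so it lies in $Z$ and not in $U$. ∎

*Proof of parts* (b) *and* (c) *of the Proposition.* Suppose that no sheet exists for some sector about a test direction $\xi$, some modulus, and some open $U\supset X\cap\Gamma$. Pass to adapted coordinates. The arc of Lemma 4 misses $X$ for $t>0$, which proves (c).

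For (b) we use Mordukhovich's criterion for metric regularity [9, Theorem 9.43], applied to the restriction of $A$ to $X$. Under the hypothesis of (b) it gives a constant $\kappa$ with the following property. For all $x\in X$ and $y\in E_k$ near $0$, there is $x'\in X$ with $Ax'=y$ and $|x'-x|\le\kappa|Ax-y|$. We combine this with Lemma 3 in an iteration of Lyusternik–Graves type.

Since $\xi\in T(X,0)$, Lemma 3(c) gives a sequence of values $t\downarrow0$ and points $z_0\in Z$ such that $|z_0-t\xi|$ and $\delta_0=\operatorname{dist}(z_0,X)$ are both $o(t)$. Fix $t<\eta$ in this sequence, so small that the estimate above is available for $|x|,|y|\le3t$ and that, with $\epsilon=\omega(2t)$,
$$8\sqrt k\,(\kappa+1)\epsilon\le\tfrac12,\qquad|z_0-t\xi|+2(\kappa+2)\delta_0<\eta t/2.$$
Let $G\subset\Gamma$ be the open ball of radius $\eta t$ about $t\xi$.

Let $z=(p,y)\in Z$ satisfy $|z-t\xi|\le\eta t/2$ and $\delta=\operatorname{dist}(z,X)\le\delta_0$. Applying the estimate at a point of $X$ nearest to $z$, we find $(p',y)\in X$ with $|p'-p|\le(\kappa+1)\delta$. The set $V$ of Lemma 3(b) lies within $\delta/2$ of $(p',y)$, hence within $(\kappa+2)\delta$ of $z$, and hence in $G$. So there is $z'\in Z$ with
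$$\operatorname{dist}(z',X)\le\delta/2,\qquad|z'-z|\le(\kappa+2)\delta.$$

Starting from $z_0$, this step can be repeated indefinitely, since the total displacement is at most $2(\kappa+2)\delta_0$. The points converge to a point of $G\cap Z\cap X$. This is impossible, because $X\cap\Gamma\subset U$.

Finally, let $K$ be the Clarke tangent cone. Then $K\subset T(X,0)$ and $N(X,0)\subset K^*$ [9, Chap. 6]. If $AK=E_k$, then $A^{\mathsf T}v\in K^*$ forces $v=0$, and the first assertion of (b) applies. Otherwise there is no test direction. ∎

## 5. The Weakest Possible Hypothesis

We now ask what the validity of the multiplier rule requires of $X$. The answer depends on which equations are strictly differentiable. Fix $X$, $\bar x=0$, a $k\times n$ matrix $A$ with rows $a_1,\dots,a_k$, and a set $I\subset\{1,\dots,k\}$.

**DEFINITION.** The cone $K$ is *Fritz John regular for $(A,I)$* if (i)–(iii) hold with $K$ in every problem P over $X$ such that $\bar x$ is a solution, $\nabla h(\bar x)^{\mathsf T}=A$, and $h_i$ is strictly differentiable at $\bar x$ for $i\in I$. Here $m$, $C$, $f$, and $g$ are allowed to vary.

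We need a converse to Lemma 1, and a converse to Lemma 2 for one equation.

**LEMMA 5.** *Let $h$ be continuous near $0$ and differentiable at $0$ with Jacobian $A$, and let $h(0)=0$. Suppose that $h$ has no zero in $X\cap\Gamma$, for some sector $\Gamma$ about a test direction $\xi$. Then there are linear $f$ and $g$ and a cone $C$ for which $0$ solves* P *and the Fritz John conditions fail with $K$.*

*Proof.* Take $f(x)=-\xi^{\mathsf T}x$, $g(x)=x$, and $C=\{tz:t>0,\ |z-\xi|<\eta/2\}$. All small nonzero points of $\operatorname{Cl}C$ lie in $\Gamma$. So $0$ is an isolated feasible point, and it solves P.

Suppose that $(u_0,u,v)$ satisfies (i) and (ii). Testing (i) on $\xi$ gives $-u_0|\xi|^2+u^{\mathsf T}\xi\ge0$. Since $\xi$ is interior to $C$, this forces $u_0=0$ and $u=0$. Then (i) and $AK=E_k$ force $v=0$. ∎

**LEMMA 6.** *Let $a$ be a nonzero row vector, let $\Gamma$ be a sector about a vector $\xi$ with $a\xi=0$, let $\omega$ be a modulus, and let $U$ be open.*

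(a) *If there is no sheet for $(a,\Gamma,\omega,U)$, then there are a sector $\Gamma'$ about $\xi$ and a continuous function $h:E_n\to E_1$, strictly differentiable at $0$ with Jacobian $a$, such that $h(0)=0$ and $h$ has no zero in $U\cap\Gamma'$.*

(b) *If there is no plain sheet, the same holds with differentiability on all of $E_n$ in place of strict differentiability at $0$.*

*Proof.* (a) Use adapted coordinates, and put
$$\Pi=\{p:0<p_1<\tau,\ |p_i|<\sigma p_1\text{ for }i\ge2\},\qquad\Omega=\{(p,y):p\in\Pi,\ |y|<\sigma p_1\}.$$
Choose $\sigma\le1$, and then $\tau$, so small that $\Omega\subset\Gamma$, that $|x|\le2p_1$ on $\Omega$, and that $2\omega(2\tau)<\sigma$. The set $\Omega$ is convex and contains a sector about $\xi$. Put $\theta(p)=2p_1\omega(2p_1)$, which is less than $\sigma p_1$.

Let $W$ consist of the points of $\Omega$ with $y\le-\theta(p)$, together with the endpoints of admissible paths in $\Omega$ that start at such points. A path of this kind ending where $y\ge\theta(p)$ would be a sheet. Hence
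$$\phi(p)=\sup\{y:(p,y)\in W\},\qquad p\in\Pi,$$
satisfies $|\phi|\le\theta$.

Let $p,p'\in\Pi$ and $\epsilon=\omega(2\max(p_1,p_1'))$, so that $\epsilon\le\frac12$. A segment in $\Omega$ from $(p,y)$ to $(p',y')$ folds throughout if $y-y'>2\epsilon|p-p'|$, because then
$$\epsilon\,(|p-p'|+y-y')\le y-y'.$$
If $\phi(p)-\phi(p')>2\epsilon|p-p'|$, such a segment leads from a point of $W$ to a point $(p',y')$ with $y'>\phi(p')$. That point would belong to $W$, which is impossible. By symmetry,
$$|\phi(p)-\phi(p')|\le2\omega(2\max(p_1,p_1'))\,|p-p'|.\tag{4}$$

The graph of $\phi$ misses $U$. Otherwise a short vertical segment in $U\cap\Omega$ would lead from a point of $W$ to a point above the graph.

Extend $\phi$ continuously to $\operatorname{Cl}\Pi$, so that $\phi(0)=0$. Let $\pi$ be the nearest point projection onto $\operatorname{Cl}\Pi$; it is nonexpansive and fixes $0$. By (4), the function $h(p,y)=y-\phi(\pi(p))$ is strictly differentiable at $0$ with Jacobian $a$. It has no zero in $U\cap\Omega$.

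(b) Replacing $\omega(r)$ by the larger modulus $r^{-1}\int_r^{2r}\omega$, we may assume that $\omega$ is continuously differentiable. Put $\theta(x)=|x|\omega(|x|)$. The components of $U\cap\Gamma$ are open and polygonally connected. Since there is no plain sheet, no component meets both $\{ax\le-\theta\}$ and $\{ax\ge\theta\}$. Thus $U\cap\Gamma$ is the union of disjoint open sets $U^+$ and $U^-$, with $ax>-\theta$ on $U^+$ and $ax<\theta$ on $U^-$.

Choose smooth functions $\beta^\pm:E_n\to[0,1]$ that are positive exactly on $U^\pm$. Choose a smooth $\chi:E_1\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $h(0)=0$ and
$$h(x)=\chi\big(ax/\theta(x)\big)\,ax+|x|^2\big(\beta^+(x)-\beta^-(x)\big)\qquad(x\ne0).$$
Then $h$ is differentiable away from $0$, and $|h(x)-ax|\le2\theta(x)+|x|^2=o(|x|)$. It is positive on $U^+$ and negative on $U^-$. ∎

The following criterion involves only paths, whatever the number of equations.

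**THEOREM 2.** *The cone $K$ is Fritz John regular for $(A,I)$ if and only if the following holds. For every sector $\Gamma$ about a test direction for $(K,A)$, every modulus $\omega$, and every covering of $X\cap\Gamma$ by open sets $U_1,\dots,U_k$, there are an index $i$ and a one-dimensional sheet for $(a_i,\Gamma,\omega,U_i)$, which is plain if $i\notin I$.*

*When this condition fails, there is a counterexample in which $f$ and $g$ are linear and the $h_i$ with $i\notin I$ are differentiable everywhere.*

*Proof.* Suppose that the Fritz John conditions fail in some problem of the class. By Lemma 1, for all small sectors $\Gamma$ about some test direction, the open sets $U_i=\{x\in\Gamma:h_i(x)\ne0\}$ cover $X\cap\Gamma$. Apply Lemma 2 to each $h_i$, and let $\omega$ be the maximum of the resulting moduli. For small $\Gamma$, none of the required sheets exists.

Conversely, suppose that the covering condition fails for some $\Gamma,\omega,U_1,\dots,U_k$. Each $a_i$ is nonzero, because $AK=E_k$. Apply Lemma 6(a) for $i\in I$ and Lemma 6(b) for $i\notin I$. We obtain functions $h_i$ and a common sector $\Gamma'\subset\Gamma$ such that $h_i$ has no zero in $U_i\cap\Gamma'$. Then $h=(h_1,\dots,h_k)$ has no zero in $X\cap\Gamma'$, and Lemma 5 gives the counterexample. ∎

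It remains to decide when the simpler hypothesis of Theorem 1 is itself necessary. If $k\ge n$ there are no test directions, so only $k<n$ is of interest.

**THEOREM 3.** *Let $I=\{1,\dots,k\}$. If $k=1$ or $k=n-1$, then $K$ is Fritz John regular for $(A,I)$ if and only if it is a folded tent of $X$ for $A$. If $2\le k\le n-2$, there are $X$, $K$, and $A$ for which $K$ is Fritz John regular for $(A,I)$ but is not a folded tent.*

*Proof.* Sufficiency is Theorem 1, and necessity for $k=1$ is contained in Theorem 2. Let $k=n-1$, and suppose that $K$ is not a folded tent. In adapted coordinates $p$ is a scalar. Take $\phi$ from Lemma 4, extend it by constants on both sides of $[0,\tau]$, and put $h(p,y)=y-\phi(p)$. This function is strictly differentiable at $0$ with Jacobian $A$. Its zeros in a small sector lie outside $U$, hence outside $X$. By Lemma 5, $K$ is not regular.

Now let $2\le k\le n-2$. Write
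$$x=(z,p',w,y')\in\mathbb C\times E_{n-k-2}\times\mathbb C\times E_{k-2}.$$
Put $Ax=(w,y')$ and $K=\{x:z\in[0,\infty),\ p'=0\}$. The test directions are the positive multiples of $\xi=(1,0,0,0)$. Let $q(z)=e^{-1/z}\sin^3(1/z)$, and define
$$Y=\{x:4|\operatorname{Im}z|<\operatorname{Re}z,\ w^2=q(z),\ y'=0\},\qquad X=E_n\setminus Y.$$

We first show that $K$ is regular. Otherwise Lemma 1 gives a strictly differentiable $h$ with Jacobian $A$ whose zeros in some sector about $\xi$ all lie in $Y$. By the implicit function theorem for strictly differentiable maps, the zeros of $h$ near $0$ form a continuous graph $(w,y')=\phi(z,p')$ with $\phi(z,p')=o(|z|+|p'|)$. For large $j$, the $w$-component of $\phi(z,0)$ is then a continuous square root of $q$ near $z=1/(j\pi)$. This is impossible at a zero of order three.

We next show that $K$ is not a folded tent. Suppose $4|\operatorname{Im}z|<\operatorname{Re}z$, and put $\zeta=1/z$. Then $|\sin\zeta|$ and $|\cos\zeta|$ are at most $e^{\operatorname{Re}\zeta/4}$, and $\operatorname{Re}\zeta\ge|\zeta|/2$. It follows that
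$$|q(z)|\le e^{-|\zeta|/8},\qquad|q'(z)|^2\le16|\zeta|^4e^{-|\zeta|/8}|q(z)|.$$
Hence, on a small sector $\Gamma$ about $\xi$,
$$|q(z)|<|x|^4,\qquad|q'(z)|\le|x|\,|q(z)|^{1/2}.\tag{5}$$

Suppose that $\psi$ is a sheet for the modulus $2r$ and the open set $U=\Gamma\setminus Y$. The set $Y_0=\{x\in Y:w=0\}$ is a countable union of affine subspaces of dimension $n-k-2$. So the set of differences $Y_0-\psi(Q)$ has measure zero in $E_n$. After a small translation we may therefore assume that $\psi(Q)$ misses $Y_0$ and that $\psi$ is a sheet for the modulus $r$.

Put $H_\lambda(x)=(w^2-\lambda q(z),\,y')$ for $0\le\lambda\le1$. On $\psi(\partial Q)$ we have $|Ax|\ge|x|^2$, so by (5) no $H_\lambda$ vanishes there. Consequently,
$$\deg(H_1\circ\psi,Q)=\deg(H_0\circ\psi,Q)=2\deg(A\psi,Q)>0.$$

At points of $\Gamma$ with $w\ne0$ we can write $H_1'(x)=L(A-B)$. Here $L$ multiplies the complex coordinate by $2w$ and fixes the others, so $\det L>0$, and $\|B\|=|q'(z)|/(2|w|)$. By (5), $\|B\|<|x|$ near $\Gamma\cap(Y\setminus Y_0)$. As in Lemma 2, condition (1) then gives $\det(H_1\circ\psi)'<0$ almost everywhere near the zeros of $H_1\circ\psi$. This contradicts (3). ∎

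Taking $I=\emptyset$ and letting $A$ vary, Theorem 2 describes exactly the convex cones that can replace $D(X,\bar x)$ in the theorem of Bazaraa and Goode, for local solutions and under their differentiability assumptions. In particular, it decides when a convex cone of tangents can be used. For one equation these cones are precisely the plain tents, and when that equation is required to be strictly differentiable they are precisely the folded tents.
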